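# Minimax Optimal Coordinate-Wise Regret and the Price of Adaptivity on Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal AdaGrad measures a gradient sequence by the Euclidean norms of its $d$ coordinates. On a box, it comes within a constant factor of the bound for the best diagonal regularizer in hindsight, and McMahan and Streeter (2010) asked for such competitive algorithms on arbitrary feasible sets. We show that they do not exist, and determine the best possible ratio up to logarithmic factors. It is $d^{1/6}$ against the best diagonal regularizer, and $d^{1/3}$ against the minimax regret of a learner who is told the coordinate norms. We also determine that minimax regret, up to universal constants, for every compact convex set. It is attained by follow-the-regularized-leader with a coordinate-wise regularizer.

## 1 Introduction

We study online linear optimization on a compact convex set $K\subset\mathbb R^d$. In each round the learner picks a point of $K$, sees a gradient, and pays their inner product. Regret compares the total payment with that of the best fixed point. By linearization, upper bounds for this game also apply to convex losses.

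Worst-case bounds treat all coordinates alike, which is wasteful when features are rare or have different scales. Diagonal AdaGrad [DHS11; MS10] instead pays according to the *coordinate norms* $(\sum_t g_{t,i}^2)^{1/2}$. On a box, it needs no information about the gradients, and its regret is within a constant factor of the bound for the best diagonal quadratic regularizer in hindsight. McMahan and Streeter [MS10] gave such *competitive* algorithms for boxes and certain norm balls, and left arbitrary feasible sets open.

General sets raise two questions. Quadratic regularizers can be far from optimal, as on the simplex, so what is the best regret when the coordinate norms are known? And how much must be lost when they are not?

**Contributions** First, we answer the known-norm question up to universal constants, for every $K$ and all bounds on the coordinate norms and on individual gradient entries (Theorem 1). The upper bound is assembled from known tools. The new part is the matching lower bound.

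Second, we determine the worst-case price of not knowing the norms (Theorems 2 and 3). Enclosing $K$ in an axis-aligned ellipsoid gives a ratio of order $\sqrt d$, and we know of no better general guarantee in earlier work. Up to constants, we prove the following bounds on the optimal ratio.

| Benchmark | Lower bound | Upper bound |
|---|---|---|
| Best diagonal regularizer in hindsight | $d^{1/6}$ | $d^{1/6}\log^4 d$ |
| Minimax regret for known coordinate norms | $d^{1/3}/\log d$ | $d^{1/3}\log^4 d$ |

The lower bounds concern the actual regret of arbitrary algorithms. The first row therefore answers the question of [MS10] in the negative.

**Related Work** Levy and Duchi [LD19] showed that tuned diagonal methods are minimax optimal on quadratically convex sets. For a fixed symmetric set of gradients, optimal or nearly optimal regularizers exist in general [SST11; GSJ24], although they are not explicit.

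Parameter-free methods give second-order bounds that scale with the comparator [KE15; MK20; CLW21; JC22]. They need bounds on the gradient entries, or pay additive terms for clipping them [C19]. Our known-norm algorithm uses the mixture potential of Koolen and van Erven [KE15]. Its bound has the root-logarithmic form that Negrea et al. [NBCOR21] obtained on the simplex and, as in their analysis, the growth of the regularizer cancels the stability term. Cutkosky and Boahen [CB17] showed that unknown gradient scales are costly on unbounded domains. Our domains are bounded and known.

Adaptive regret bounds are dual to martingale inequalities, and Foster, Rakhlin and Sridharan [FRS17] related them to UMD constants. These constants can be polynomial in the dimension even for lattices [Q12]. Geiss [G98] related martingale inequalities with coordinate-wise square functions to $\Phi$-summing operators, an operator-theoretic relative of our known-norm problem. Our adaptive lower bound uses a tree of paths, as does the logarithmic adaptivity gap of [GNS17] for stochastic probing. Our adaptive upper bound uses the disambiguation lemma of Alon et al. [AHHM21].

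## 2 Notation

Logarithms are natural unless a base is shown, and $c,C>0$ are universal constants that may change between uses. Inequalities between vectors are coordinate-wise, and $\mathbf 1_S$ is the indicator vector of $S$. We write $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ for conditioning on the past before round $t$. By the *minimax theorem* we mean the following case of [S58]: infimum and supremum commute for a separately continuous convex–concave function on two convex sets, one of which is compact.

**Online linear optimization** After a translation, $0\in K$. The learner chooses $x_t\in K$ as a function of $g_1,\dots,g_{t-1}\in\mathbb R^d$. Its regret and the coordinate norms are
$$
R_T=\max_{u\in K}\sum_{t=1}^T\langle g_t,x_t-u\rangle,
\qquad
G_{T,i}=\Big(\sum_{t=1}^T g_{t,i}^2\Big)^{1/2}.
$$
Replacing a random action by its mean extends all our lower bounds to the expected regret of randomized learners.

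**Benchmarks** Given vectors $0<h\le G$, a finite sequence is *admissible* if $G_T\le G$ and $|g_{t,i}|\le h_i$ for all $t,i$. Let $\mathcal V(G,h)$ be the infimum, over learners, of the supremum of $R_T$ over admissible sequences of all lengths. Then $\mathcal V(G)=\mathcal V(G,G)$ is the minimax regret when only the coordinate norms are constrained. Coordinates with $G_i=0$ are deleted by projecting $K$.

For $p\in\{1,2\}$, let
$$
D_p(G)=\sup_X\sum_{i=1}^d G_i\,(\mathbb E|X_i|^p)^{1/p},
$$
where $X$ ranges over random points of $K$. Both functionals are monotone, homogeneous and subadditive. We have $D_1(G)=\max_{u\in K}\sum_iG_i|u_i|\le D_2(G)$, and the minimax theorem gives
$$
D_2(G)=\inf_{\lambda>0}\Big\{\max_{u\in K}\sum_i\frac{\lambda_iu_i^2}{2}+\sum_i\frac{G_i^2}{2\lambda_i}\Big\}.
$$
This is the standard regret bound for follow-the-regularized-leader (FTRL) with the best diagonal quadratic regularizer. Up to a constant factor, it is the diagonal benchmark of [MS10].

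## 3 Minimax regret for known coordinate norms

Let $\ell(z)=\log(e+z)$. For $\mu\in(0,\infty)^d$, define
$$
\Psi_\mu(u)=\sum_{i=1}^d\Big\{G_i\mu_i+G_i|u_i|\sqrt{\ell(|u_i|/\mu_i)}+h_i|u_i|\,\ell(|u_i|/\mu_i)\Big\},
\qquad
\Gamma=\inf_{\mu}\max_{u\in K}\Psi_\mu(u).
$$
To define the algorithm, set $\eta_{i,k}=k/(2G_i)$ and
$$
\phi_t(s)=\sum_{i=1}^dG_i\mu_i\sum_{k=1}^{\lfloor G_i/h_i\rfloor}2^{-k}\cosh(\eta_{i,k}s_i)\exp\big(-\eta_{i,k}^2G_{t,i}^2\big).
$$
With $L_t=g_1+\dots+g_t$ and $\phi_t^*$ the convex conjugate of $\phi_t$, FTRL plays
$$
x_t=\arg\min_{x\in K}\big\{\langle L_{t-1},x\rangle+\phi_{t-1}^*(x)\big\}. \tag{1}
$$
The next two results are proved in Appendix A.

**Theorem 1.** *For every compact convex $K\ni0$ and all $0<h\le G$,*
$$
\Gamma/50\le\mathcal V(G,h)\le14\,\Gamma .
$$
*On every admissible sequence, the learner (1) has regret at most $14\Psi_\mu(u)$ against each $u\in K$.*

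**Corollary 1.** *Under the same conditions, $D_1(G)/4\le\mathcal V(G,h)\le42\log(e+d)\,D_1(G)$.*

### 3.1 Examples

**Example 1** (Quadratically convex sets). Suppose $K$ is invariant under sign changes and $\{(u_i^2)_i:u\in K\}$ is convex. Then $D_1=D_2$, so $D_2/4\le\mathcal V\le D_2$. A tuned diagonal regularizer is optimal, in agreement with [LD19].

**Example 2** (Experts with unequal scales). Let $K=\mathrm{conv}\{0,e_1,\dots,e_d\}$ and $G_1\ge\dots\ge G_d$. Then
$$
\mathcal V(G)\asymp\max_iG_i\log(1+i).
$$
For the upper bound, take $\mu_i=i^{-2}$. For the lower bound, fix $i$ and $\mu$. If $\mu_j\ge i^{-1/2}$ for all $j\le i$, then $\sum_jG_j\mu_j\ge G_i\sqrt i$. Otherwise some $j\le i$ has $\Psi_\mu(e_j)\ge G_i\,\ell(\sqrt i)$. By comparison, $D_2(G)=\|G\|_2$.

### 3.2 Intuition for the lower bound

By duality, $\Gamma$ is witnessed by a random point $X\in K$, and it is large when the coordinates of $X$ have rare, large values. The adversary must exploit all coordinates at once, whatever their dependence.

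It does so by holding a random tournament among independent copies of $X$. Each coordinate spends its budget on fair bets that one copy will win. A copy whose entry is about $\nu$ times the typical size becomes eligible only if it reaches the last $\nu$ contestants. Under this rule, a coordinate has probability at least $1/2$ of never backing a loser.

## 4 The price of adaptivity

We now give the learner no information about the gradients.

**Theorem 2.** *For every compact convex $K\ni0$ and $p\in\{1,2\}$, there is a learner such that, for all $T$ and all $g_1,\dots,g_T\in\mathbb R^d$,*
$$
R_T\le C\,d^{1/(3p)}\log^4(2d)\,D_p(G_T).
$$

### 4.1 Lower bound for unknown coordinate norms

**Theorem 3.** *Let $p\in\{1,2\}$, let $k\ge2$ be an integer, and let $d\ge2k^3$. There is a convex body $K\subset\mathbb R^d$, invariant under sign changes and quadratically convex if $p=2$, with the following property. For every learner, some sequence of $T=k^3$ gradients in $[-1,1]^d$ has*
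$$
R_T\ge0.4\,k^2
\qquad\text{and}\qquad
D_p(G_T)\le6\,k^{2-1/p}.
$$

The proof is in Appendix B. Since $T\le d$, allowing factors polylogarithmic in $T$ does not remove the polynomial loss.

For a benchmark $\mathcal B\in\{D_2,\mathcal V\}$, let $\rho_{\mathcal B}(d)$ be the infimum of those $\rho$ for which every $K\subset\mathbb R^d$ admits a learner with $R_T\le\rho\,\mathcal B(G_T)$ on all sequences. Combining Corollary 1 with Theorems 2 and 3, for $k=\lfloor(d/2)^{1/3}\rfloor$, gives our main conclusion.

**Corollary 2.** *For $d\ge16$,*
$$
c\,d^{1/6}\le\rho_{D_2}(d)\le C\,d^{1/6}\log^4d,
\qquad
\frac{c\,d^{1/3}}{\log d}\le\rho_{\mathcal V}(d)\le C\,d^{1/3}\log^4d .
$$

By Example 1, the exponent for the minimax benchmark drops to exactly $1/6$ on quadratically convex sets. Thus the optimal diagonal regularizer cannot always be matched online, even on sets where it is minimax optimal.

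### 4.2 Intuition for the exponents

Offer the learner two fresh groups of $r$ coordinates. Both pay a tiny reward per round until one of them is struck by a unit loss, at a rate that makes the game fair. The surviving group earns a reward of order $r$ while adding almost nothing to the coordinate norms. After $k$ such stages the regret is of order $kr$.

The benchmark $D_1$ sees only the largest overlap between the struck coordinates and a set of survivors that *could* have occurred. For randomly chosen groups, this overlap is at most of order $r+k+(kr)^2/d$. The first term comes from the stage where two histories separate, the second from a union bound over histories, and the third from accidental collisions. They balance at $r=k=d^{1/3}$. The two estimates in the proof of Lemma 1 below correspond to the last two terms.

## 5 A martingale inequality for coordinate norms

Theorem 2 follows from the next inequality by minimax duality and restarts. The processes in this section are defined on finite probability spaces, and the proofs are in Appendix C.

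**Theorem 4.** *Let $p\in\{1,2\}$, and let $g_1,\dots,g_T$ be adapted with $D_p(G_T)\le1$ almost surely. Then*
$$
\mathbb E\max_{u\in K}\sum_{i=1}^d|u_i|\,\Big|\sum_{t=1}^T\big(g_{t,i}-\mathbb E_{t-1}g_{t,i}\big)\Big|
\le C\,d^{1/(3p)}\log^4(2d).
$$

The difficulty lies in large jumps that could have happened but did not. They affect the conditional means without affecting $G_T$. The following lemma controls them.

**Lemma 1.** *Let $p\in\{1,2\}$, $n\ge2$ and $\tau\ge1$. Let $B_1,\dots,B_T$ be adapted, pairwise disjoint random subsets of $[n]$ with union $B$, and set $\Lambda_v=\sum_t\mathbb P_{t-1}(v\in B_t)$. Let $\mathcal A$ be a nonempty deterministic family of subsets of $[n]$ such that, almost surely,*
$$
|B\cap(A_1\cup\dots\cup A_j)|\le\tau j^{1/p}
\quad\text{for all } j\ge1 \text{ and } A_1,\dots,A_j\in\mathcal A. \tag{2}
$$
*Then*
$$
\mathbb E\max_{A\in\mathcal A}\sum_{v\in A\setminus B}\Lambda_v\le C\,\tau\,n^{1/(3p)}\log^2n .
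$$

## 6 Limitations

Theorem 2 is an existence result, and we give no efficient implementation. The learner (1) solves one convex problem per round, but choosing the best $\mu$ may be expensive.

Corollary 2 leaves logarithmic gaps and describes the worst case over $K$. Its lower bound also applies to the best full-matrix regularizer, a smaller benchmark whose exponent we do not determine. It does not exclude guarantees with an additive term such as $\max_{u\in K}\sum_i|u_i|\max_{t,j}|g_{t,j}|$, which is polynomially larger than the benchmark on our hard instances.

Finally, Theorem 1 allows sequences of any length. A fixed horizon can make the game easier.

## A Proofs for known coordinate norms

### A.1 Upper bound in Theorem 1

We have $|\eta_{i,k}g_{t,i}|\le1/2$, and $e^{z-z^2}\le1+z$ for $|z|\le1/2$ [CMS07]. Applying this to both exponentials in each hyperbolic cosine gives
$$
\phi_t(s-g_t)\le\phi_{t-1}(s)-\langle g_t,\nabla\phi_{t-1}(s)\rangle
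\qquad\text{for all } s\in\mathbb R^d. \tag{3}
$$
Each coordinate of $\nabla\phi_{t-1}$ is an increasing bijection of $\mathbb R$, so $\phi_{t-1}^*$ is finite and differentiable everywhere. Take $s=\nabla\phi^*_{t-1}(x_t)$, so that $\nabla\phi_{t-1}(s)=x_t$. For $y\in K$, (3) gives
$$
\phi_t^*(y)\ge\langle s-g_t,y\rangle-\phi_t(s-g_t)\ge\phi_{t-1}^*(x_t)+\langle s-g_t,\,y-x_t\rangle .
$$
Writing $F_t=\min_{y\in K}\{\langle L_t,y\rangle+\phi_t^*(y)\}$, we obtain
$$
\langle L_t,y\rangle+\phi_t^*(y)\ge F_{t-1}+\langle L_{t-1}+s,\,y-x_t\rangle+\langle g_t,x_t\rangle .
$$
The middle term is nonnegative by first-order optimality in (1), so $F_t\ge F_{t-1}+\langle g_t,x_t\rangle$. Also $F_0\ge-\phi_0(0)\ge-\sum_iG_i\mu_i$. The regret against $u$ is therefore at most $\sum_iG_i\mu_i+\phi_T^*(u)$.

The conjugate is a sum over coordinates. Fix one, drop its index, and write $\ell=\ell(|u|/\mu)\ge1$. For each available $k$, its potential is at least $be^{\eta_k|s|}$, where $b=G\mu\,2^{-k-1}e^{-k^2/4}$. Its conjugate is thus at most
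$$
\frac{|u|}{\eta_k}\log\frac{|u|}{\eta_kb}\le\frac{2G|u|}{k}\,(\ell+3k^2).
$$
Choose $k=\min\{\lceil\sqrt\ell\rceil,\lfloor G/h\rfloor\}$. Then $k\le2\sqrt\ell$ and $1/k\le\ell^{-1/2}+2h/G$, so the last display is at most $14G|u|\sqrt\ell+4h|u|\ell$. Summing over coordinates proves the upper bound. ∎

### A.2 Lower bound in Theorem 1

Write $\mathcal V=\mathcal V(G,h)$ and $D_1=D_1(G)$, and call $r_t=-g_t$ the reward. If the rewards are admissible martingale differences, every learner has expected loss zero. Hence, for any random $U\in K$,
$$
\mathcal V\ge\mathbb E\Big\langle U,\sum_tr_t\Big\rangle. \tag{4}
$$

**Removing the bound on entries.** Suppose $r_t=\varepsilon_ta_t$, where $a_t$ is predictable and $\varepsilon_t$ is a fresh fair sign. Suppose these rewards respect $G$, but possibly not $h$. For a large odd $m$, replace round $t$ by $m$ rounds with rewards $\varepsilon_{t,j}a_t/\sqrt m$, where the $\varepsilon_{t,j}$ are fair signs and $\varepsilon_t$ is their majority.

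The new sequence is admissible. Given the original process and $U$, the new rewards of round $t$ have expected sum $\beta r_t$, where $\beta=\mathbb E|\sum_j\varepsilon_{t,j}|/\sqrt m\ge1/2$ by Khintchine's inequality. So for such rewards, (4) holds with $2\mathcal V$ on the left.

Apply this to the single reward $\varepsilon\,(G_i\operatorname{sgn}u_i)_i$, with $U=u$ if $\varepsilon=1$ and $U=0$ otherwise. Maximizing over $u\in K$ gives
$$
D_1\le4\mathcal V. \tag{5}
$$

**The tournament.** Let $X$ be any random point of $K$, and put $\mu_i=\mathbb E|X_i|$. Then $\sum_iG_i\mu_i\le D_1$. Coordinates with $\mu_i=0$ receive no rewards. They contribute nothing to $\inf_{\mu'}\mathbb E\Psi_{\mu'}(X)$, so we omit them.

If $|y|\ge4\mu_i$, let $\nu_i(y)$ be the largest power of two not exceeding $|y|/(2\mu_i)$. Otherwise let $\nu_i(y)=1$. Then
$$
\frac{|y|}{\mu_i}<4\nu_i(y),
\qquad
\sum_{n\ge2}\mathbb P\big(\nu_i(X_i)\ge n\big)\le\frac{\mathbb E|X_i|}{2\mu_i}=\frac12. \tag{6}
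$$
Let $N$ be a power of two that bounds every $\nu_i$ on $K$. Draw independent copies $X^1,\dots,X^N$ of $X$, and include them in the initial $\sigma$-field. Independently, order $[N]$ uniformly at random, and let $I_n$ consist of the first $n$ indices. These sets are uncovered in decreasing order of $n$. The winner $w$ is the element of $I_1$, and $U=X^w$.

For coordinate $i$, index $j$ *qualifies* if $\nu=\nu_i(X_i^j)\ge2$ and $j\in I_\nu$. The coordinate *backs* the qualifying index with the largest $\nu$, if there is one, breaking ties by index. This choice is known once $I_\nu$ is uncovered. The coordinate receives rewards only after that moment, and only until $j$ has been eliminated. With $\zeta=\operatorname{sgn}X_i^j$, we use two schemes.

1. *Halving.* Each round passes from $I_n$ to $I_{n/2}$. The reward is $\zeta G_i/\sqrt{\log_2\nu}$ if $j$ survives, and its negative if $j$ is eliminated. There are at most $\log_2\nu$ such rewards, so they respect $G_i$. A round can be generated by splitting $I_n$ at random and choosing a half with a fair sign. The reward vector then has the form $\varepsilon_ta_t$.

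2. *Single elimination.* Each round passes from $I_n$ to $I_{n-1}$. The reward is $\zeta h_i/n$ if $j$ survives, and $-\zeta h_i(1-1/n)$ if $j$ is eliminated. These rewards have conditional mean zero. They are admissible because $\sum_{m>n}m^{-2}+(1-1/n)^2\le1$ for every $n\ge1$.

Let $M_i$ be the total reward of coordinate $i$. If its index wins, then $M_i=\zeta\varphi_i(\nu)$, where, in the two schemes respectively,
$$
\varphi_i(\nu)=G_i\sqrt{\log_2\nu},
\qquad
\varphi_i(\nu)=h_i\sum_{n=2}^\nu\frac1n\ge\frac{h_i}2\log_2\nu .
$$

Condition on the history at the moment of backing. Then $w$ is uniform on $I_\nu$, and $M_i$ has mean zero and depends only on when $j$ is eliminated. Given also that $w$ is any particular index other than $j$, the mean of $M_i$ is therefore $-\zeta\varphi_i(\nu)/(\nu-1)$. This has absolute value at most $G_i$. So the event that a loser is backed contributes at least $-G_i\mathbb E|U_i|=-G_i\mu_i$ to $\mathbb E[U_iM_i]$.

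Listed in the random order, the copies are still independent, and the first is $U$. For $n\ge2$, the $n$th copy qualifies exactly when its value of $\nu_i$ is at least $n$. By (6), with probability at least $1/2$ no loser qualifies, and this event is independent of $U$. On it, the winner is backed whenever $\nu_i(U_i)\ge2$. Since $\varphi_i(1)=0$,
$$
\mathbb E[U_iM_i]\ge\tfrac12\,\mathbb E\big[|X_i|\,\varphi_i(\nu_i(X_i))\big]-G_i\mu_i. \tag{7}
$$

**Conclusion.** Define
$$
S_1=\sum_iG_i\,\mathbb E\Big[|X_i|\sqrt{\log_2\nu_i(X_i)}\Big],
\qquad
S_2=\sum_ih_i\,\mathbb E\big[|X_i|\log_2\nu_i(X_i)\big].
$$
Summing (7) for the two schemes gives $2\mathcal V\ge S_1/2-D_1$ and $\mathcal V\ge S_2/4-D_1$. By (5), $S_1\le12\mathcal V$ and $S_2\le20\mathcal V$. By (6), $\ell(|y|/\mu_i)\le2+\log_2\nu_i(y)$. Therefore
$$
\mathbb E\Psi_\mu(X)\le(3+\sqrt2)D_1+S_1+S_2\le50\,\mathcal V .
$$

For $a\ge0$, the function $f(z)=\log(e+a/z)$ on $(0,\infty)$ satisfies $f\ge1$ and $f''\ge(f')^2$. Hence $f$ and $\sqrt f$ are convex, and $\Psi_\mu(u)$ is convex in $\mu$. The probability measures on $K$ form a weakly compact convex set, so the minimax theorem gives
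$$
\Gamma=\sup_X\inf_\mu\mathbb E\Psi_\mu(X)\le50\,\mathcal V. \qquad∎
$$

### A.3 Proof of Corollary 1

The lower bound is (5). For the upper bound, omit the coordinates that vanish on $K$, and take $\mu_i=\max_{u\in K}|u_i|/d$. Then $\sum_iG_i\mu_i\le D_1(G)$ and $\ell(|u_i|/\mu_i)\le\log(e+d)$ on $K$. Thus $\Gamma\le3\log(e+d)D_1(G)$, and Theorem 1 applies. ∎

## B Proof of the lower bound for unknown coordinate norms

*Proof of Theorem 3.* Index $2k^3$ of the coordinates by $[k]\times\{0,1\}\times[k]\times[k]$. The others receive zero gradients.

**The feasible set.** For each binary string $v$ of length $j\in[k]$, with last bit $v_j$, let
$$
S_v=\{(j,v_j,l,z_{v,l}):l\in[k]\},
$$
where the $z_{v,l}$ are independent and uniform on $[k]$. Sets at different depths are disjoint, as are the sets of two siblings. For $\omega\in\{0,1\}^k$, let
$$
A_\omega=\bigcup_{j=1}^kS_{(\omega_1,\dots,\omega_j)},
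\qquad
B_\omega=\bigcup_{j=1}^kS_{(\omega_1,\dots,\omega_{j-1},1-\omega_j)} .
$$
Both sets have $k^2$ elements.

Fix $\omega$ and $\omega'$. The unions defining $A_{\omega'}$ and $B_\omega$ share at most one string, at the first position where $\omega$ and $\omega'$ differ. At every other depth, each $l$ produces a common element with probability at most $1/k$, independently over depths and $l$. So $|A_{\omega'}\cap B_\omega|\le k+Z$, where $\mathbb Ee^Z\le e^{(e-1)k}$. Hence
$$
\mathbb P(Z\ge4k)\le e^{(e-5)k}<4^{-k}.
$$
By a union bound over the $4^k$ pairs, we can fix the sets so that $|A_{\omega'}\cap B_\omega|\le5k$ for all $\omega,\omega'$. Define
$$
K=\Big\{u\in[-1,1]^d:\ \sum_{i\in B_\omega}|u_i|^p\le5k\ \text{ for all }\omega\Big\}.
$$
This set has the stated symmetry and convexity properties, and it contains every $\mathbf 1_{A_\omega}$.

**The gradients.** Let $q=k^{-2}$. We generate $\omega$ in $k$ stages. In stage $j$, write $v=(\omega_1,\dots,\omega_{j-1})$. In each round, independently, let $S$ equal $S_{v0}$ with probability $q$, equal $S_{v1}$ with probability $q$, and be empty otherwise. Set
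$$
g_t=\mathbf 1_S-q\,(\mathbf 1_{S_{v0}}+\mathbf 1_{S_{v1}}).
$$
If $S=S_{vb}$, the stage ends with $\omega_j=1-b$. If $S$ is empty for $k^2$ rounds, the stage ends with $\omega_j=0$. After stage $k$, pad the sequence with zeros to length $k^3$.

The gradients are martingale differences, so the learner has expected loss zero. The comparator $\mathbf 1_{A_\omega}$ has loss $-qk$ in every round of every stage. The expected length of a stage is
$$
\frac{1-(1-2q)^{1/q}}{2q}\ge\frac{1-e^{-2}}{2q}\ge\frac{0.4}{q}.
$$
Thus $\mathbb ER_T\ge0.4k^2$, and some realization has at least this regret.

**The benchmark.** Consider any realization. Coordinates in $A_\omega$ have $G_{T,i}^2\le k^2q^2=k^{-2}$. Those in $B_\omega$ have $G_{T,i}^2\le q+(1-q)^2\le1$, and all others vanish. Hence $G_T\le\mathbf 1_{B_\omega}+k^{-1}\mathbf 1_{A_\omega}$. By Hölder's inequality and the definition of $K$,
$$
D_p(G_T)\le(k^2)^{1-1/p}(5k)^{1/p}+k\le6k^{2-1/p}. \qquad∎
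$$

## C Proof of the upper bound for unknown coordinate norms

### C.1 Separating sets

We use the following result of Alon et al. [AHHM21], and recall their argument to make the bound explicit. Let $\mathcal C$ be a family of pairs $(P,Q)$ of disjoint subsets of $[n]$. It *shatters* $S$ if, for every $S'\subseteq S$, some pair has $S'\subseteq P$ and $S\setminus S'\subseteq Q$.

**Lemma 2** ([AHHM21]). *Suppose $\mathcal C$ shatters no set with more than $s$ elements. There is a family $\mathcal W$ of at most $(n+1)^{s\log_2(n+1)}$ sets such that, for every $(P,Q)\in\mathcal C$, some $W\in\mathcal W$ contains $P$ and is disjoint from $Q$.*

*Proof.* Let $\mathrm{sh}$ count the sets shattered by a family. It is at least $1$ for a nonempty family, and $\mathrm{sh}(\mathcal C)\le(n+1)^s$. For a family $\mathcal D$ and an element $v$, let $\mathcal D^1$ and $\mathcal D^0$ consist of its pairs with $v\in P$ and $v\in Q$, respectively. A set shattered by either omits $v$. If $S$ is shattered by both, then $\mathcal D$ shatters both $S$ and $S\cup\{v\}$. Hence $\mathrm{sh}(\mathcal D^0)+\mathrm{sh}(\mathcal D^1)\le\mathrm{sh}(\mathcal D)$.

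Given $(P,Q)$, start with $\mathcal D=\mathcal C$ and scan $v=1,\dots,n$. Give $v$ the label $b$ that maximizes $\mathrm{sh}(\mathcal D^b)$, preferring $1$ in a tie. If this labels an element of $P$ by $0$, or an element of $Q$ by $1$, flip the label and replace $\mathcal D$ by $\mathcal D^{1-b}$. Let $W$ be the set labelled $1$.

The family $\mathcal D$ always contains $(P,Q)$, and each flip at least halves $\mathrm{sh}(\mathcal D)$. So there are at most $s\log_2(n+1)$ flips, and their positions determine $W$. ∎

### C.2 Proof of Lemma 1

Let $A^*$ be a maximizing member of $\mathcal A$, and let $H$ be the expectation to be bounded. Since $e^{-y}\le1-y/2$ on $[0,1]$, every adapted sequence $Y_t\in[0,1]$ satisfies
$$
\mathbb E\exp\Big(\sum_t\big(\tfrac12\mathbb E_{t-1}Y_t-Y_t\big)\Big)\le1. \tag{8}
$$

**First estimate.** Let $s=\lceil\tau^{2/(p+1)}\rceil$. Call a set *thin* if it meets every member of $\mathcal A$ in at most $s$ elements. Any set can be made thin by *peeling*: while it meets some member of $\mathcal A$ in more than $s$ elements, delete that intersection. Fix a deterministic rule for doing so.

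Consider $j\ge1$ disjoint subsets of $B$, each larger than $s$ and each contained in a member of $\mathcal A$. By (2), their total size lies in $(js,\tau j^{1/p}]$. For $p=1$ this is impossible. For $p=2$ it forces $\sqrt j<\tau/s$, so the total size is at most $\tau^2/s\le s^2$.

Peel each $B_t$ to a thin set $B_t'$, and separately peel $B$ to a thin set $B^\circ$. The $B_t$ are disjoint, so the preceding bound gives
$$
\sum_t|B_t\setminus B_t'|\le s^2,
\qquad
|B\setminus B^\circ|\le s^2. \tag{9}
$$

Let $\mathcal C$ consist of the disjoint pairs $(P,Q)$ in which $P$ lies in a member of $\mathcal A$ and $Q$ is thin. A shattered set lies both in a member of $\mathcal A$ and in a thin set, so it has at most $s$ elements. Lemma 2 gives a deterministic family $\mathcal W$ with $\log|\mathcal W|\le Cs\log^2n$.

For $W\in\mathcal W$, set $Y_t^W=\min\{1,|W\cap B_t|/s\}$. If a deterministic set $P$ lies in $W$ and in a member of $\mathcal A$, then the thinness of $B_t'$ gives $|P\cap B_t|\le|B_t\setminus B'_t|+sY_t^W$. Therefore
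$$
\sum_{v\in P}\Lambda_v\le\sum_t\mathbb E_{t-1}|B_t\setminus B_t'|+s\sum_t\mathbb E_{t-1}Y_t^W. \tag{10}
$$
This holds for all such $P$ and $W$ simultaneously. We may thus evaluate it at $P=A^*\setminus B$ and at a $W\in\mathcal W$ that contains $P$ and avoids $B^\circ$. For this $W$, (9) gives $\sum_tY_t^W\le|W\cap B|/s\le s$. Moreover, (8) and Jensen's inequality give
$$
\mathbb E\max_{W\in\mathcal W}\sum_t\big(\tfrac12\mathbb E_{t-1}Y_t^W-Y_t^W\big)\le\log|\mathcal W| .
$$
Taking expectations in (10) yields
$$
H\le s^2+2s\,(s+\log|\mathcal W|)\le C\,\tau^{4/(p+1)}\log^2n. \tag{11}
$$

**Second estimate.** Let $\alpha_v=\mathbb P(v\in A^*)$ and $\beta_v=\mathbb P(v\in B)=\mathbb E\Lambda_v$. Applying (8) to the indicators of $v\in B_t$ gives $\mathbb Ee^{\Lambda_v/2}\le e$. With $L=2\log n$, the inequality $z_+\le2e^{z/2}$ then gives $\sum_v\mathbb E(\Lambda_v-L)_+\le2e$. Consequently,
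$$
H\le2e+\sum_v\min\{L\alpha_v,\beta_v\}.
$$
Apply (2) to $j$ independent copies of $A^*$, independent of $B$, and take expectations:
$$
\sum_v\beta_v\big(1-(1-\alpha_v)^j\big)\le\tau j^{1/p}.
$$
The elements with $\alpha_v\ge1/j$ thus have $\sum\beta_v\le2\tau j^{1/p}$, and the others have $\sum\alpha_v\le n/j$. Taking $j=\lceil n^{1/3}\rceil$ gives
$$
H\le C\big(\tau n^{1/(3p)}+n^{2/3}\log n\big). \tag{12}
$$

**Combining the estimates.** For $p\in\{1,2\}$ we have $(3-p)/6=1/(3p)$. If $\tau\le n^{(p+1)/6}$, then $\tau^{4/(p+1)}\le\tau n^{1/(3p)}$, and (11) proves the lemma. Otherwise $n^{2/3}\le\tau n^{1/(3p)}$, and (12) proves it. ∎

### C.3 Proof of Theorem 4

Delete the coordinates that vanish on $K$. Rescale the others, and the gradients inversely, so that $\max_{u\in K}|u_i|=1$. This changes neither $D_p(G_T)$ nor the expectation in the theorem. Since $D_1\le D_p$, we now have $G_{T,i}\le1$.

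Let $m=\lceil\log_2(2d)\rceil$ and $\mathcal S=\{1,2^{-1},\dots,2^{-m}\}$. Identify $[d]\times\mathcal S$ with $[n]$, where $n=d(m+1)$. Let $b_i$ be the smallest element of $\mathcal S$ with $b_i\ge G_{T,i}$. Then $b_i\le2G_{T,i}+1/d$, so $D_1(b)\le3$.

**Truncation.** For $a\in\mathcal S$, let $g^a_{t,i}=g_{t,i}\mathbf 1\{|g_{t,i}|\le a\}$ and $M_i^a=\sum_t(g_{t,i}^a-\mathbb E_{t-1}g_{t,i}^a)$. Let $B_t$ be the set of pairs $(i,a)$ for which $t$ is the first round with $|g_{t,i}|>a$. Define $B$ and $\Lambda$ as in Lemma 1.

On the realized path, truncating coordinate $i$ at $b_i$ changes nothing, and $(i,a)\notin B$ for $a\ge b_i$. For such pairs, $\Lambda_{(i,a)}=\sum_t\mathbb P_{t-1}(|g_{t,i}|>a)$. Also, for $|z|\le1$ and $a_0\in\mathcal S$,
$$
|z|\,\mathbf 1\{|z|>a_0\}\le\sum_{a\in\mathcal S,\ a\ge a_0}2a\,\mathbf 1\{|z|>a\}.
$$
Together these give
$$
\Big|\sum_t(g_{t,i}-\mathbb E_{t-1}g_{t,i})\Big|\le|M_i^{b_i}|+2\sum_{a:\,(i,a)\notin B}a\,\Lambda_{(i,a)}. \tag{13}
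$$

**The first term.** For $z_t=\pm g_{t,i}^a/(2a)$, the inequality $e^{z-z^2}\le1+z$ gives $\mathbb E_{t-1}\exp(z_t-\mathbb E_{t-1}z_t-z_t^2)\le1$. Hence
$$
\xi=\max_{i,a}\Big(\frac{|M_i^a|}{2a}-\frac{G_{T,i}^2}{4a^2}\Big)
$$
satisfies $\mathbb E\xi\le\log(2n)$. Since $|M_i^{b_i}|\le2b_i(\xi+1/4)$ and $D_1(b)\le3$,
$$
\mathbb E\max_{u\in K}\sum_i|u_i|\,|M_i^{b_i}|\le6\log(2n)+\tfrac32. \tag{14}
$$

**The second term.** For each power of two $\sigma$ with $1\le\sigma<2n$, let $A_\sigma(u)=\{(i,a):a|u_i|\ge1/\sigma\}$. For fixed $i$, the values $a$ with $(i,a)\in B$ sum to at most $2G_{T,i}$. So for $u^1,\dots,u^j\in K$,
$$
\frac1\sigma\Big|B\cap\bigcup_{l=1}^jA_\sigma(u^l)\Big|
\le2\sum_iG_{T,i}\max_l|u_i^l|
\le2j^{1/p}D_p(G_T)\le2j^{1/p}.
$$
The second inequality uses the random point that is uniform on $u^1,\dots,u^j$. Thus the family $\{A_\sigma(u):u\in K\}$ satisfies (2) with $\tau=2\sigma$.

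Finally, $a|u_i|\le1/n+\sum_\sigma(2/\sigma)\mathbf 1\{(i,a)\in A_\sigma(u)\}$, and $\sum_v\mathbb E\Lambda_v\le n$. Applying Lemma 1 to each of the $O(\log n)$ values of $\sigma$ gives
$$
\mathbb E\max_{u\in K}\sum_{(i,a)\notin B}a|u_i|\,\Lambda_{(i,a)}\le1+C\,n^{1/(3p)}\log^3n. \tag{15}
$$
Since $n\le Cd\log(2d)$, (13)–(15) prove the theorem. ∎

### C.4 Proof of Theorem 2

Let $\rho$ be the right-hand side of Theorem 4.

**A known bound on $D_p$.** Call a sequence *allowed* if its coordinate norms satisfy $D_p\le1$. We construct a learner with regret at most $\rho$ on all allowed sequences, using the duality argument of [AABR09]. For an allowed history $\mathbf g=(g_1,\dots,g_r)$, define
$$
\Phi(\mathbf g)=\sup\ \mathbb E\Big[\sum_{t=r+1}^T\min_{x\in K}\langle\mathbb E_{t-1}g_t,x\rangle-\min_{u\in K}\sum_{t=1}^T\langle g_t,u\rangle\Big].
$$
The supremum is over $T\ge r$ and finitely supported random continuations that remain allowed. Bounding each inner minimum by its value at the best comparator, Theorem 4 gives $\Phi(\varnothing)\le\rho$.

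Let $g$ be a finitely supported random vector such that $(\mathbf g,g)$ is always allowed. Follow each of its values by an arbitrary continuation, padded with zeros to a common length, and take suprema. This gives
$$
\min_{x\in K}\langle\mathbb Eg,x\rangle+\mathbb E\,\Phi(\mathbf g,g)\le\Phi(\mathbf g).
$$
By induction, $\Phi$ is finite. By the minimax theorem, for any finite set of allowed next gradients, some $x\in K$ satisfies
$$
\langle g,x\rangle+\Phi(\mathbf g,g)\le\Phi(\mathbf g) \tag{16}
$$
for all $g$ in that set. Since $K$ is compact, a single $x$ satisfies (16) for all allowed next gradients. The learner plays this $x$. Summing (16) and using $\Phi(g_1,\dots,g_T)\ge-\min_{u\in K}\langle L_T,u\rangle$ gives $R_T\le\rho$.

By scaling, for each $\beta>0$ there is a learner with regret at most $\rho\beta$ whenever $D_p(G_T)\le\beta$.

**Restarts.** The sequence $\delta_t=D_p(G_t)$ is nondecreasing. Let $t_1$ be the first round with $\delta_t>0$, and let $t_{j+1}$ be the first round with $\delta_t>2\delta_{t_j}$. Play $0$ through round $t_1$. After each round $t_j$, start a fresh learner with $\beta=2\delta_{t_j}$.

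Rounds before $t_1$ contribute no regret. Round $t_j$ contributes at most $2D_1(G_{t_j})\le2\delta_{t_j}$. The rounds after $t_j$ and before $t_{j+1}$, or up to $T$ if there is no further restart, contribute at most $2\rho\delta_{t_j}$. Since $\sum_{j:\,t_j\le T}\delta_{t_j}\le2\delta_T$,
$$
R_T\le4(\rho+1)\,D_p(G_T). \qquad∎
$$
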